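# Undoing Oversmoothing in Diffusion-Based GNNs by Killing: Exact Limits From the Perspective of Matrix Semigroups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many feature directions a killing term can protect from oversmoothing in diffusion-based Graph Neural Networks (GNNs). Zhao et al. proposed killing as a way to break ergodicity, and left the design of a state-dependent rate $c(H(t))$ open. We show that the answer depends on the graph only through a number $r$, which equals $1$ for a path, $2$ for a cycle, $n-2$ for any other connected bipartite graph on $n$ nodes, and $n-1$ for all remaining connected graphs. If some strictly positive weighting of the nodes gives the input $X$ mean zero, the best design keeps exactly $\min(\operatorname{rank}X,r)$ directions forever. Otherwise every design collapses to one direction. On non-bipartite graphs other than cycles, killing can undo the diffusion exactly, up to scale, and one feedback law protects any compact set of such inputs of full column rank. The results cover both linear and nonlinear attention.

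## 1 Introduction

Diffusion-based GNNs propagate node features by a heat equation whose coefficients are attention weights [2]. They suffer from oversmoothing: with increasing depth, the features of different nodes become indistinguishable.

Zhao et al. [1] traced this behavior to the ergodicity of the diffusion generator $\mathcal A$. As a remedy they added a term $\mathcal C f(u)=c(u)f(u)$, which for $c\le0$ kills the underlying Markov chain at rate $-c(u)$. Their argument shows that nonzero constants are no longer stationary, but it does not say what survives instead. In their Section 7.4 they suggest that a rate $c(H(t))$ depending on the features may behave differently from a constant, and leave its design open.

In this paper, we find the best that any such design can achieve. For a connected graph $\mathcal G$ with $n$ nodes, put

$$
r(\mathcal G)=\begin{cases}1&\text{if }\mathcal G\text{ is a path},\\ 2&\text{if }\mathcal G\text{ is a cycle},\\ n-2&\text{if }\mathcal G\text{ is any other bipartite graph},\\ n-1&\text{otherwise.}\end{cases}
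$$

Killing only multiplies each node's feature by a scalar, so one might expect it to slow the collapse at most. In fact it can keep $r(\mathcal G)$ directions at comparable size for all time.

In summary, our contributions are as follows. (1) We prove that no killing keeps more than $r(\mathcal G)$ directions, and we find the exact optimum for every graph, attention mechanism and input. (2) On non-bipartite graphs other than cycles, we show that killing can return the features exactly to a multiple of the input. (3) On these graphs, we construct one law $c(H)$ that works for many inputs simultaneously. (4) For Gaussian inputs, we find a sharp threshold at feature dimension $n/2$.

### 1.1 Related Work

**Oversmoothing.** Consensus under state-dependent or time-varying attention is proved in [1, 3, 4]. Hou and Tang [4] counter it by evolving the topology. Roth and Liebig [5] and Zhang et al. [6] argue that oversmoothing should be measured by rank, and we follow them. Our collapse result for unbalanced inputs is a Perron–Frobenius statement close to the one in [6] for nonnegative features.

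**Positive systems.** The sign patterns behind our impossibility result are known. They appear in Schwarz [7] for paths and in Ben-Avraham et al. [8] for cycles. Weiss and Margaliot [9] treat $k$-positive systems in general, including $k=n-1$. Passing from a singular value gap to a splitting is also standard [10]. We include the proof that we need. Our main new result is the converse: these patterns are the only limits that the graph places on the surviving rank.

**Bilinear control and token moves.** Cannarsa et al. [11] steer a single solution of a bilinear heat equation on a metric network. Here one potential must steer up to $n-1$ solutions at once. Our use of fast controls and regular products follows geometric control theory [12]. The flag types of San Martin and Tonelli [13] suggested looking for multiple eigenvalues in the interior of a semigroup. Our token argument is inspired by Wilson's graph puzzles [14], and by Brod and Childs [15], who use signed swaps and a branch point to prove matchgates universal on all connected graphs except paths and cycles.

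### 1.2 Organization

Sec. 2 fixes the model. Sec. 3 studies the propagators that killing can produce, and contains the key Theorem 5. Sec. 4 derives the exact limits. Sec. 5 treats feedback and random inputs, and Sec. 6 compares the results with earlier work. Proofs are in the appendices.

## 2 Background

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Self-loops are allowed, but are ignored when we call $\mathcal G$ a path, a cycle or bipartite. The rows of $H\in\mathbb R^{n\times d}$ are the node features $h_u$, and $\sigma_1\ge\sigma_2\ge\cdots$ are its singular values, padded with zeros. We write $E_{uv}$ for the matrix units and $GL^+$ for the matrices of positive determinant.

**Graph Diffusion with Killing.** The attention matrix $A(H)=(a_{uv}(H))$ is row-stochastic and locally Lipschitz in $H$. For $u\ne v$, we assume that $a_{uv}(H)>0$ exactly when $uv\in\mathcal E$. This covers a fixed matrix (linear diffusion) and softmax attention with any locally Lipschitz score. With $\mathcal A(H)=A(H)-I$, the model is

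$$
\dot H=[\mathcal A(H)+\operatorname{diag}c(t)]\,H,\qquad H(0)=X\ne0. \tag{1}
$$

Along a solution, the *propagator* $U(t)$ solves $\dot U=[\mathcal A(H(t))+\operatorname{diag}c(t)]U$ with $U(0)=I$. Thus $H(t)=U(t)X$. We put $a_*=\sup_H\|\mathcal A(H)\|_2<\infty$.

A *killing schedule* is a bounded continuous function $c:[0,\infty)\to(-\infty,0]^n$. A *killing law* is a bounded, locally Lipschitz function $c(H)\le0$. It produces a schedule along each solution. Under killing, $U(t)$ is substochastic, so the largest absolute entry $\|H(t)\|_{\max}$ does not increase.

In linear diffusion, adding a constant to $c$ only rescales the features. We therefore use a scale-invariant measure of oversmoothing.

**Definition 1 (Surviving rank).** The surviving rank of a solution is the largest $k$ with $\limsup_{t\to\infty}\sigma_k(H(t))/\sigma_1(H(t))>0$.

**Definition 2 (Balanced features).** A nonzero matrix $X$ is *balanced* if $\mu^\top X=0$ for some vector $\mu$ with strictly positive entries.

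Centered features are balanced. Nonnegative features never are.

## 3 The Semigroup Generated by Diffusion and Killing

A short, strong burst of killing acts as a positive diagonal matrix. Conjugating the diffusion by such matrices can make one directed edge dominate all others. This suggests the following semigroup.

A *word* is a sequence $Z_1,\dots,Z_m$, where each letter is either $\pm E_{uu}$ or $E_{uv}$ with $uv\in\mathcal E$ and $u\ne v$. Its product map is

$$F(\theta)=e^{\theta_mZ_m}\cdots e^{\theta_1Z_1}.$$

Let $\mathcal K$ be the set of all such products with $\theta\ge0$. A matrix is a *regular product* if it equals $F(\theta)$ for some word and some $\theta\in(0,\infty)^m$ at which $dF$ maps onto $\mathbb R^{n\times n}$. We write $\mathcal K^\circ$ for the set of regular products.

**Proposition 3.** *The set $\mathcal K^\circ$ satisfies:*

*(i) it is open and consists of entrywise positive matrices;*

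*(ii) $\mathcal K\mathcal K^\circ\mathcal K\subset\mathcal K^\circ$;*

*(iii) its closure contains $\mathcal K$.*

Every regular product is an exact propagator, whatever the attention mechanism.

**Theorem 4.** *Let $P\in\mathcal K^\circ$ and $b>0$. For every sufficiently small $T>0$ there is $K$ with the following property. For every $\kappa\ge0$ and every $X$ with $\|X\|_{\max}\le b$, there is a smooth $c:[0,T]\to[-K,K]^n$, vanishing near $0$ and $T$, such that (1) with potential $c-\kappa$ has $U(T)=e^{-\kappa T}P$.*

Taking $\kappa\ge K$ makes the potential a pure killing term. Keeping many directions alive thus reduces to finding a regular product with a large eigenspace.

**Theorem 5.** *Suppose that $\mathcal G$ is not a path, and let $r=r(\mathcal G)$. For every positive vector $\nu$ there are $P\in\mathcal K^\circ$ and $\Lambda>1$ such that $\nu^\top P=\Lambda\nu^\top$ and $P$ is similar to*

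$$\operatorname{diag}(\Lambda,\ I_r,\ N),$$

*where $N$ has spectral radius less than one. The block $N$ is absent if $r=n-1$.*

The proof is in Appendix A.3. Its idea is to make one coordinate, the *pivot*, much larger than the others. The remaining eigenvalues are then governed by a Schur complement, which can have negative entries although $P$ has none. The pivot can travel through the graph, and it changes the sign of each coordinate that it passes. Outside of paths, these sign changes let us apply shears with both signs.

## 4 Operator View for Killing

### 4.1 What No Killing Can Keep

**Theorem 6.** *For every $X\ne0$ and every killing schedule, there are $C,\gamma>0$ such that*

$$\sigma_{k+1}(H(t))\le Ce^{-\gamma t}\,\sigma_1(H(t))\qquad(t\ge0)$$

*with $k=r(\mathcal G)$. If $X$ is not balanced, this holds with $k=1$.*

The proof, in Appendix A.4, also covers bounded potentials of either sign when $A$ is fixed or the solution is bounded.

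### 4.2 A Matching Construction

**Theorem 7.** *Let $X$ be balanced and $k=\min(\operatorname{rank}X,r(\mathcal G))$. There is a killing law $c(H)$, defined for $H\ne0$, for which the solution from $X$ satisfies*

$$\inf_{t\ge0}\frac{\sigma_k(H(t))}{\sigma_1(H(t))}>0.$$

The proof is in Appendix A.5. Together, Theorems 6 and 7 give the optimum over all schedules and laws:

$$
\text{maximal surviving rank}=\begin{cases}\min(\operatorname{rank}X,\ r(\mathcal G))&\text{if }X\text{ is balanced},\\ 1&\text{otherwise.}\end{cases}
$$

The optimum depends neither on the attention mechanism nor on its spectral gap.

### 4.3 Undoing the Diffusion

When $r(\mathcal G)=n-1$, the matrix in Theorem 5 fixes the whole hyperplane $\nu^\perp$. This allows exact control of the features.

**Theorem 8.** *Let $\mathcal G$ be non-bipartite and not a cycle, and let $T>0$. Let $X,Y\in\mathbb R^{n\times d}$ be balanced. Suppose that either $Y=X$, or both matrices have rank $d\le n-2$. Then:*

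*(i) some smooth $c\le0$ gives $H(T)=\rho Y$ with $\rho>0$;*

*(ii) some smooth $c$ of unrestricted sign, vanishing near $0$ and $T$, gives $H(T)=Y$.*

The proof is in Appendix A.6. Taking $Y=X$ in (ii) and repeating the potential, we obtain features that return exactly to the input at times $T,2T,\dots$. The rows of a balanced matrix are not all equal. This solution therefore also avoids oversmoothing as defined in [1], namely convergence of all rows to one vector.

## 5 Probability View for Killing

### 5.1 One Law for Many Inputs

In linear diffusion without killing, the features converge to their mean under the invariant measure [1]. With a time-dependent potential, the role of that measure is taken by a positive solution of the adjoint equation. The features collapse to rank one unless their mean under this measure is exactly zero.

The law in Theorem 7 arranges this for one input, and a perturbation of the input can destroy it. Feedback removes this fragility. We track a measure under which the current features have mean zero, and use killing to move it toward a periodic reference measure.

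**Theorem 9.** *Let $\mathcal G$ be non-bipartite and not a cycle. Let $\Omega$ be the set of $n\times d$ matrices of rank $d$, and let $\mathcal X\subset\Omega$ be a compact set of balanced matrices. There is one killing law $c:\Omega\to(-\infty,0]^n$ such that*

$$\sup_{X\in\mathcal X}\ \sup_{t\ge0}\ \frac{\sigma_1(H(t))}{\sigma_d(H(t))}<\infty .$$

The law is given by (4) and (5) in Appendix B.1. Balanced matrices form an open subset of $\Omega$, so $\mathcal X$ may contain a neighborhood of any one of them.

### 5.2 Random Features

**Corollary 10.** *Suppose that $\mathcal G$ is not a path, $d\ge2$, and $X$ has independent standard Gaussian entries. The probability that some killing schedule has surviving rank at least two is*

$$2^{-(n-1)}\sum_{j\ge d}\binom{n-1}{j}.$$

*For fixed $\varepsilon>0$ and $n\to\infty$, this tends to $1$ if $d\le(\frac12-\varepsilon)n$, and to $0$ if $d\ge(\frac12+\varepsilon)n$.*

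Thus adding feature channels can make collapse to rank one unavoidable.

## 6 Connections and Extensions to Existing Works

### 6.1 Fixed Versus State-Dependent Killing

The generator $\mathcal A+\operatorname{diag}c$ analyzed in [1] has a fixed potential. The gain from state dependence can be of order $n$.

Consider linear diffusion on a tree with exactly three leaves. On a tree, $\mathcal A+\operatorname{diag}c$ is diagonally similar to a symmetric matrix, so the normalized features converge into a single eigenspace. An eigenvector that vanishes at two leaves vanishes along their legs, at the branch point, and then along the third leg. Hence every eigenspace has dimension at most two. A fixed potential therefore keeps at most $2$ directions, while Theorem 7 keeps $n-2$.

### 6.2 Ergodicity Breaking

For diagonal terms, the ergodicity-breaking condition of [1] asks only that $c\ne0$. Theorem 6 shows that no strengthening of this condition can prevent rank collapse on paths, or for nonnegative inputs on any graph. For centered inputs on non-bipartite graphs other than cycles, Theorem 8 shows that a diagonal term already suffices to restore the entire input.

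## 7 Conclusions and Limitations

We determined the largest rank that killing can preserve in graph diffusion, for every connected graph and every input. Apart from balance and the rank of the input, the only obstructions are paths, cycles and bipartiteness.

Our killing rates are bounded, but we do not estimate their size, and the constructions may require very large rates. Our laws also read the whole feature matrix. The optimum under a prescribed bound on $|c|$, or for laws in which $c_u$ depends only on $h_u$, remains open. We report no experiments and make no claim that training finds these laws.

## A Proofs for Sec. 3 and 4

### A.1 Proof of Proposition 3

Openness follows from the submersion theorem. An open set of nonnegative matrices consists of positive matrices, which gives (i). Concatenating words gives (ii).

For distinct $u,v,w$, the group commutator of $I+sE_{uv}$ and $I+E_{vw}$ is $I+sE_{uw}$. Since $\mathcal G$ is connected, words with *real* parameters therefore produce all shears. Together with the positive diagonal matrices, they produce all of $GL_n^+$.

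There are countably many words. By Sard's theorem, one of them has a surjective differential at some real parameter. By analyticity, it has one at positive parameters arbitrarily close to $0$. So $I$ lies in the closure of $\mathcal K^\circ$, and (iii) follows from (ii). ∎

### A.2 Proof of Theorem 4

Take a word of length $m$ that makes $P$ regular. By the submersion theorem, there are a closed ball $\mathcal B$ centered at $P$ and a continuous map $\theta:\mathcal B\to(0,\infty)^m$ with $F(\theta(Q))=Q$.

Put $\epsilon=T/(m+2)$. For each $Q\in\mathcal B$ we build a potential $c^Q$ from $m+2$ phases of length $\epsilon$. All $O(\cdot)$ bounds below are uniform in $Q$, $X$ and $\kappa$.

In each phase, with local time $t\in[0,\epsilon]$, we set $\operatorname{diag}c^Q=\dot DD^{-1}$. Here $D(t)$ is a smooth path of positive diagonal matrices, constant near the endpoints, with $D(0)=I$. Under $c^Q-\kappa$, the propagator of the phase is $e^{-\kappa t}D(t)Y(t)$, where

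$$\dot Y=D^{-1}\mathcal A(H)D\,Y,\qquad Y(0)=I.$$

In the first phase, $D$ is scalar and ends at $\epsilon I$. In the last, it is scalar and ends at $\epsilon^{-1}I$. In both, $Y=I+O(\epsilon)$. The middle phases implement the letters in order.

- For $Z_i=\pm E_{uu}$, take $D(t)=\exp(\theta_i\chi(t/\epsilon)Z_i)$, where $\chi$ is a fixed smooth step from $0$ to $1$. Again $Y=I+O(\epsilon)$.
- For $Z_i=E_{uv}$, fix a smooth $\beta\ge0$, compactly supported in $(0,1)$, with $\int\beta^2=1$. Put
$$q(t)=1+\sqrt{\frac{\theta_i}{\epsilon\,a_{uv}(0)}}\;\beta(t/\epsilon),\qquad D_{uu}=1/q,\qquad D_{vv}=q,$$
and let the other diagonal entries be $1$. Then $D(\epsilon)=I$. The $(u,v)$ entry of $D^{-1}\mathcal AD$ is $a_{uv}(H)q^2$, which has integral $O(1)$. The absolute value of every other entry has integral $O(\sqrt\epsilon)$.

In the middle phases we thus have $Y=O(1)$, $D=O(\epsilon^{-1/2})$ and $D(\epsilon)=O(1)$. Since $H=O(\epsilon)$ after the first phase, $H=O(\sqrt\epsilon)$ throughout the middle phases. Hence $a_{uv}(H)=a_{uv}(0)+O(\sqrt\epsilon)$ there, and in an edge phase

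$$\int_0^\epsilon a_{uv}(H)q^2\,dt=\theta_i+O(\sqrt\epsilon).$$

Compare $Y$ with the solution of the system that retains only the $(u,v)$ entry. Grönwall's inequality gives $Y(\epsilon)=I+\theta_iE_{uv}+O(\sqrt\epsilon)$.

Multiplying the phases, we obtain

$$\Psi(Q):=e^{\kappa T}U(T)=Q+O(\sqrt\epsilon).$$

The map $\Psi$ is continuous because solutions of (1) depend continuously on parameters. For small $T$, the map $Q\mapsto P+Q-\Psi(Q)$ sends $\mathcal B$ into itself. Brouwer's theorem gives $Q$ with $\Psi(Q)=P$. Finally, $K=\max_{Q,t,u}|c^Q_u(t)|$ is independent of $X$ and $\kappa$. ∎

### A.3 Proof of Theorem 5

We use $n$ tokens of three kinds. Token $0$ is the *pivot*, tokens $1,\dots,r$ are *pebbles*, and the remaining $n-1-r$ tokens are *holes*. Matrices indexed by tokens are divided into the corresponding three blocks.

Call such a matrix $B$ *admissible* if $B_{00}>0$ and its leading principal minor of order $r+1$ is nonzero. This is an open condition. Block elimination gives

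$$B=L\Delta R,\qquad\Delta=\operatorname{diag}(B_{00},\,g,\,N),$$

where $L$ is block lower triangular, $R$ is block upper triangular, and both have identity diagonal blocks. The middle block $g=\operatorname{mid}(B)\in GL_r$ has entries $B_{ij}-B_{i0}B_{0j}/B_{00}$. We also put $D_s=\operatorname{diag}(s,I_r,s^{-1}I)$.

A *placement* is a bijection $\pi$ from tokens to nodes. For a matrix $B$ indexed by nodes, let $B^{\pi'\pi}$ have entries $B_{\pi'(i),\pi(j)}$. Define

$$\Sigma^\circ(\pi',\pi)=\{\operatorname{mid}(B^{\pi'\pi}):\ B\in\mathcal K^\circ,\ B^{\pi'\pi}\text{ admissible}\}.$$

This set is open, since $\mathcal K^\circ$ is open and we can vary $g$ in the factorization. Let $\Sigma(\pi',\pi)$ be its closure in $GL_r$. By Proposition 3(iii), the closure contains $\operatorname{mid}(B^{\pi'\pi})$ whenever $B\in\mathcal K$ and $B^{\pi'\pi}$ is admissible.

**Lemma 11.** *We have $\Sigma^\circ(\pi'',\pi')\,\Sigma^\circ(\pi',\pi)\subset\Sigma^\circ(\pi'',\pi)$. The same holds for $\Sigma$.*

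*Proof.* Let $B=L\Delta R$ and $B'=L'\Delta'R'$ be regular products, written in the respective token coordinates, with middle blocks $g$ and $g'$. By Proposition 3(ii), $BD_sB'$ represents a regular product in the coordinates $(\pi'',\pi)$.

For some fixed vectors $x,y$, the leading block of order $r+1$ of $RD_sL'$ is

$$\begin{pmatrix}s+x^\top y&x^\top\\ y&I_r\end{pmatrix}+O(1/s).$$

So $RD_sL'$ is admissible for large $s$, and its middle block $g_s$ tends to $I_r$. Insert its factorization into $BD_sB'=L\Delta(RD_sL')\Delta'R'$. Conjugation by block diagonal matrices preserves the two triangular forms, so

$$\operatorname{mid}(BD_sB')=g\,g_s\,g'.$$

Now replace $g$ by $gg_s^{-1}$ in $B$, keeping $L$ and $R$. This does not change $g_s$, and for large $s$ the modified $B$ is still regular. The middle block of the product becomes exactly $gg'$. The statement for $\Sigma$ follows by taking limits. ∎

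**Lemma 12.** *For some placement $\pi$, we have $\Sigma(\pi,\pi)\supset GL_r^+$.*

*Proof.* **Moves.** A *move* exchanges two adjacent tokens of different kinds. Suppose that it takes $\pi$ to $\pi'$ by exchanging tokens $i<j$, where $\pi(i)=p$ and $\pi(j)=q$. For $B=I+E_{qp}\in\mathcal K$, the matrix $B^{\pi'\pi}$ equals

$$\begin{pmatrix}1&1\\1&0\end{pmatrix}$$

on the tokens $i,j$, and equals the identity elsewhere. It is admissible. If $j$ is a hole, its middle block is $I_r$. Otherwise $i$ is the pivot, $j$ is a pebble, and the middle block is $I_r-2E_{jj}$. The reverse move has the same middle block.

Consider a sequence of moves from $\pi$ to $\pi'$. Let $J$ be the diagonal sign matrix with $J_{jj}=-1$ exactly when pebble $j$ is exchanged with the pivot an odd number of times. By Lemma 11, $J$ lies in both $\Sigma(\pi',\pi)$ and $\Sigma(\pi,\pi')$. Hence

$$\Sigma(\pi,\pi)=J\,\Sigma(\pi',\pi')\,J. \tag{2}$$

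**Links.** Say that distinct pebbles $i,j$ are *linked with sign* $\varepsilon=\pm1$ at $\pi$ if $\Sigma(\pi,\pi)$ contains $I+\varepsilon sE_{ij}$ and $I+\varepsilon sE_{ji}$ for all $s\ge0$. Adjacent pebbles are linked with sign $+1$, by the shears on their edge. By (2), if a sequence of moves makes $i$ and $j$ adjacent, then they are linked at $\pi$ with sign $J_{ii}J_{jj}$.

Suppose that two pebbles are joined by a path with no pebble in its interior. Sliding one along the path shows that they are linked. Since $\mathcal G$ is connected, the links form a connected graph on the pebbles, for every placement.

**A link with both signs.** We choose $\pi$ according to the graph.

*Case 1: $\mathcal G$ is a cycle.* Take any placement. The two pebbles divide the cycle into two arcs, exactly one of which contains the pivot. Sliding one pebble toward the other along each of the two arcs gives opposite signs.

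*Case 2: $\mathcal G$ is bipartite and is neither a path nor a cycle.* Some node $z$ has three neighbors, and there is one hole. Place the hole at $z$. Place pebbles $i,j$ and the pivot on the three neighbors. Moving $i$ to $z$ gives the sign $+1$. First exchanging the pivot with the hole, and then moving $i$ to $z$, gives the sign $-1$.

*Case 3: $\mathcal G$ is non-bipartite and is not a cycle.* There are no holes. A shortest odd cycle, of length $\ell\ge3$, has no chords. So some node outside it is adjacent to a node on it. Place pebble $j$ on the outside node, pebble $i$ on its neighbor in the cycle, and the pivot elsewhere on the cycle. Then $i$ and $j$ are linked with sign $+1$.

Now move the pivot around the cycle $\ell-1$ times. It meets the $\ell-1$ pebbles of the cycle in cyclic order, so it meets each of them $\ell$ times. Each meeting moves that pebble one step backward. All tokens therefore return to their original nodes, with $J_{ii}=(-1)^\ell=-1$ and $J_{jj}=1$. This gives the sign $-1$.

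**Propagation.** If $i,j$ are linked with both signs, then $\Sigma(\pi,\pi)$ contains the copy of $SL_2$ on these two coordinates. In particular, it contains $I-2E_{ii}-2E_{jj}$. Conjugation by this matrix reverses the sign of every link from $i$ or $j$ to a third pebble. By connectedness, every link has both signs. The commutator identity in A.1 now gives all shears. The semigroup $\Sigma(\pi,\pi)$ also contains the positive diagonal matrices, so it contains $GL_r^+$. ∎

*Proof of Theorem 5.* By Lemma 12, the set $\Sigma^\circ(\pi,\pi)\cap GL_r^+$ is open and dense in $GL_r^+$. It therefore meets its own image under inversion. By Lemma 11, it contains $I_r$.

Identify nodes with tokens through $\pi$. We have found $B=L\Delta R\in\mathcal K^\circ$ with $\Delta=\operatorname{diag}(B_{00},I_r,N)$. Put $R_s=D_s^{-1}RD_s$ and

$$P_s=(LR_s^{-1})\,(\Delta D_s)\,(LR_s^{-1})^{-1}.$$

As $s\to\infty$, both $R_s$ and $D_sL^{-1}D_s^{-1}$ tend to $I$. Hence

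$$P_sD_s^{-1}=LR_s^{-1}\,\Delta R\,(D_sL^{-1}D_s^{-1})\longrightarrow B.$$

By Proposition 3, $P_s\in\mathcal K^\circ$ for large $s$. It is similar to $\operatorname{diag}(sB_{00},I_r,N/s)$, which has the required form for large $s$.

The matrix $P_s$ is positive, so its largest eigenvalue has a positive left eigenvector. Conjugating by a positive diagonal matrix turns this eigenvector into $\nu$ and preserves $\mathcal K^\circ$. ∎

### A.4 Proof of Theorem 6

Put $M(t)=\mathcal A(H(t))+\operatorname{diag}c(t)$. This matrix is bounded. Since $H(t)$ is bounded, the entries of $M(t)$ on edges are bounded below by a positive constant.

Number the nodes $1,\dots,n$. The exterior power $\bigwedge^kU(t)$ solves a linear equation whose matrix $M^{[k]}(t)$ is indexed by $k$-subsets. An off-diagonal entry $(S,S')$ vanishes unless $S$ arises from $S'$ by replacing a node $v$ with a node $u$. In that case it equals $(-1)^jM_{uv}$, where $j$ counts the elements of $S\cap S'$ strictly between $u$ and $v$ [9, Lemma 1].

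Call $k\in\{1,\dots,n-1\}$ *rigid* if a fixed change of signs of the basis vectors makes all these entries nonnegative. The following indices are rigid.

- On every graph, $k=1$, with no change of signs.
- On a path numbered in order, every $k$, since $j=0$.
- On a cycle numbered in order, every odd $k$, since $j\in\{0,k-1\}$.
- On a bipartite graph, $k=n-1$. Here $j=|u-v|-1$. Multiply the basis vector of $\mathcal V\setminus\{u\}$ by $(-1)^u\chi(u)$, where $\chi=\pm1$ is the two-coloring.

In the increasing list consisting of $0$, the rigid indices and $n$, consecutive terms therefore differ by at most $r(\mathcal G)$.

**Lemma 13.** *For each rigid $k$ there are $\gamma>0$ and a subspace $W_k\subset\mathbb R^n$ of codimension $k$ with the following property. For every $y\notin W_k$ there is $C$ such that*

$$|U(t)x|\le Ce^{-\gamma t}\,|x|\,|U(t)y|\qquad(x\in W_k,\ t\ge0).$$

*Moreover, $W_1$ is the orthogonal complement of a positive vector.*

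*Proof.* Since $M$ is bounded, it suffices to treat integer times $m$. We work in the signed basis. Put $\Gamma_m=\bigwedge^kU(m)$ and $C_m=\Gamma_{m+1}\Gamma_m^{-1}$.

In a connected graph, any $k$-subset can be turned into any other by sliding elements along edges to unoccupied nodes. To see this, correct one leaf of a spanning tree, delete it, and use induction. So for some constant $\lambda$, the matrix $M^{[k]}(t)+\lambda I$ dominates a fixed irreducible nonnegative matrix. Hence all entries of all $C_m$ lie in some interval $[\delta,1/\delta]$ with $\delta>0$.

Fix a basis vector $e$, representing a coordinate subspace $E$ of dimension $k$. Let $\omega_0$ be a limit point of $\Gamma_j^\top e/|\Gamma_j^\top e|$ as $j\to\infty$. It is decomposable, say $\omega_0=f_1\wedge\dots\wedge f_k$. Put

$$W_k=\{f_1,\dots,f_k\}^\perp,\qquad\omega_m=\Gamma_m^{-\top}\omega_0.$$

The vector $\omega_m$ is a nonzero limit of positive multiples of $C_m^\top\cdots C_{j-1}^\top e$. Its entries are therefore positive, with ratios at most $\delta^{-2}$. This proves the last assertion of the lemma.

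The matrices $\operatorname{diag}(\omega_{m+1})\,C_m\operatorname{diag}(\omega_m)^{-1}$ are column-stochastic. Entries in one column have ratios at most $\delta^{-4}$, so they are bounded below. These matrices thus contract vectors of sum zero in $\ell^1$ by a fixed factor $e^{-\gamma}<1$. Also $\Gamma_me\ge0$ and $\langle\omega_m,\Gamma_me\rangle=\langle\omega_0,e\rangle>0$. Writing $\asymp$ for equality up to constants independent of $m$, we obtain

$$|\omega_m|\,|\Gamma_me|\asymp1,\qquad|\Gamma_m\zeta|\le Ce^{-\gamma m}|\zeta|\,|\Gamma_me|\quad\text{for }\zeta\perp\omega_0. \tag{3}$$

The ratio $\langle\omega_m,\Gamma_me\rangle/(|\omega_m||\Gamma_me|)$ is the product of the cosines of the principal angles between $(U(m)W_k)^\perp$ and $U(m)E$. It is bounded below by (3). So the angle between $U(m)W_k$ and $U(m)E$ is bounded below, and $\mathbb R^n=E\oplus W_k$.

Choose an orthonormal basis $y_1,\dots,y_k$ of $E$ whose images under $U(m)$ are orthogonal, with lengths $s_1\ge\dots\ge s_k$. Then $|\Gamma_me|=s_1\cdots s_k$. For $x\in W_k$, the vector $\zeta=y_1\wedge\dots\wedge y_{k-1}\wedge x$ is orthogonal to $\omega_0$ and has $|\zeta|\le|x|$. The angle bound gives $|\Gamma_m\zeta|\ge C^{-1}s_1\cdots s_{k-1}|U(m)x|$. By (3),

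$$|U(m)x|\le Ce^{-\gamma m}s_k|x|.$$

Finally, a vector $y\notin W_k$ has a nonzero component $y_E$ in $E$. The angle bound gives $|U(m)y|\ge C^{-1}s_k|y_E|$. ∎

*Proof of Theorem 6.* Put $W_0=\mathbb R^n$ and $W_n=\{0\}$. The spaces $W_k$ are nested. Indeed, suppose that $k<k'$ are rigid and $x\in W_{k'}\setminus W_k$. By dimension there is $y\in W_k\setminus W_{k'}$. Lemma 13 would then make both $|U(t)x|/|U(t)y|$ and its reciprocal tend to zero.

Let $k'$ be the first index in our list for which $W_{k'}$ does not contain the column space of $X$. Let $k$ be its predecessor. The subspace $\{\xi:X\xi\in W_{k'}\}$ has codimension at most $k'-k\le r(\mathcal G)$ in $\mathbb R^d$.

Apply Lemma 13 with a column $y$ of $X$ outside $W_{k'}$. (The estimate is trivial if $k'=n$.) The min–max formula for singular values gives

$$\sigma_{k'-k+1}(H(t))\le Ce^{-\gamma t}\sigma_1(H(t)).$$

If $X$ is not balanced, its column space is not contained in $W_1$. Then $k'=1$ and $k=0$. ∎

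### A.5 Proof of Theorem 7

The claim is trivial for a path. Otherwise, take $\mu>0$ with $\mu^\top X=0$. Choose $Q_0\in\mathcal K^\circ$ so close to $I$ that $\nu=Q_0^{-\top}\mu$ is positive. The columns of $Q_0X$ lie in $W=\nu^\perp$.

Take $P$ from Theorem 5 for this $\nu$. On $W$, the powers $P^m$ converge to a projection $\Pi$ of rank $r(\mathcal G)$. The maps $S\in GL(W)$ for which $\Pi SQ_0X$ has rank $k$ form a nonempty Zariski-open set. Choose one close to the identity, and extend it by the identity on a complementary line. Then $Q=SQ_0\in\mathcal K^\circ$, and $P^mQX$ converges to a matrix of rank $k$.

Apply Theorem 4 to $Q$ and $P$, with $b=\|X\|_{\max}$ and common values of $T$ and $K$. Put $\kappa=K+a_*+1$, and realize $Q,P,P,\dots$ on consecutive intervals. The potential is negative, so the bound $b$ persists. We obtain a smooth killing schedule with

$$H((m+1)T)=e^{-\kappa(m+1)T}P^mQX.$$

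Propagators over times at most $T$ have uniformly bounded condition numbers. Hence $\inf_t\sigma_k/\sigma_1>0$.

Our choice of $\kappa$ gives $\frac d{dt}\|H\|_F\le-\|H\|_F$. Along this solution, $t$ is therefore a $C^1$ function of $\|H\|_F\in(0,\|X\|_F]$. Substituting it into the schedule gives a law $c(H)$. We extend this law by $-\kappa$ for $\|H\|_F>\|X\|_F$. ∎

### A.6 Proof of Theorem 8

Let $W=\mathbf 1^\perp$. Consider the restrictions to $W$ of the regular products that preserve $W$. They form an open semigroup in $GL(W)$. By Theorem 5 it contains the identity, and hence a symmetric neighborhood of the identity. It therefore contains the connected group $GL^+(W)$.

Choose positive diagonal matrices $D,D'$ such that the columns of $DX$ and $D'Y$ lie in $W$. If both have rank $d<\dim W$, some $g\in GL^+(W)$ maps $DX$ to $D'Y$. If $Y=X$, take $D'=D$ and $g=I$. Let $P\in\mathcal K^\circ$ restrict to $g$. Then $P_1=D'^{-1}PD$ is regular and $P_1X=Y$. In the same way, there is a regular $P_2$ with $P_2Y=Y$.

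Divide $[0,T]$ into sufficiently short equal intervals, and realize $P_1,P_2,\dots,P_2$ by Theorem 4. Taking $\kappa=K$ proves (i), and taking $\kappa=0$ proves (ii). ∎

## B Proofs for Sec. 5

### B.1 Proof of Theorem 9

**The reference system.** Take $P$ from Theorem 5, with positive left eigenvector $\nu_0$. Realize it by Theorem 4 for the fixed attention matrix $A(0)$, with $\kappa=0$. Extend the resulting potential $c^*$ periodically to $\mathbb R$.

Put $M^*(s)=\mathcal A(0)+\operatorname{diag}c^*(s)$, and let $U^*(s)$ be its propagator. Then $U^*(s+T)=U^*(s)P$. The vector $\nu(s)=U^*(s)^{-\top}\nu_0$ satisfies

$$\dot\nu=-M^{*\top}\nu,\qquad\nu(s+T)=\Lambda^{-1}\nu(s).$$

It is positive, because for $s\in[0,T]$ it is the image of $\nu(T)>0$ under the nonnegative invertible matrix $(U^*(T)U^*(s)^{-1})^\top$.

Let $\Pi$ be the spectral projection of $P$ onto $\nu_0^\perp$. Since $P\Pi=\Pi P=\Pi$, the following three matrices are periodic, and hence bounded:

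$$U^*(s)\Pi,\qquad\Pi U^*(s)^{-1},\qquad U^*(s)(I-\Pi)U^*(s)^{-1}=:\phi(s)\nu(s)^\top .$$

**The law.** For balanced $H\in\Omega$, let $w(H,s)\in(0,\infty)^n$ minimize

$$\varphi(w)=\sum_u(w_u-1-\log w_u)\quad\text{subject to}\quad\sum_uw_u\nu_u(s)h_u=0.$$

The function $\varphi$ has compact sublevel sets and a positive definite Hessian, and the constraints have rank $d$. So the minimizer exists and is unique. By the implicit function theorem for the Lagrange equations, the balanced matrices are open in $\Omega$ and $w$ is smooth. It is also periodic in $s$.

Put $V=\varphi(w)$, and set $V=\infty$ for unbalanced $H$. The sublevel sets of $V$ are closed in $\Omega\times\mathbb R$, because those of $\varphi$ are compact. Let $V_0=\max_{\mathcal X\times\mathbb R}V$ and $\mu_u=w_u\nu_u$. Define

$$\tilde c_u(H,s)=\chi(V)\left[\log w_u-\frac{(\mathcal A(H)^\top\mu)_u}{\mu_u}-\frac{\dot\nu_u}{\nu_u}\right]. \tag{4}$$

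Here $\chi$ is a smooth cutoff, equal to $1$ for $V\le V_0+1$ and to $0$ for $V\ge V_0+2$. We set $\tilde c=0$ for unbalanced $H$. Then $\tilde c$ is locally Lipschitz on $\Omega\times\mathbb R$, and its entries are bounded in absolute value by some $K$.

Put $\kappa=2K+a_*+1$ and $s(H)=-\kappa^{-1}\log\|H\|_F$. With $\tilde M=\mathcal A(H)+\operatorname{diag}\tilde c(H,s(H))$, our law is

$$c_u(H)=\tilde c_u(H,s(H))-\frac{\langle H,\tilde MH\rangle_F}{\|H\|_F^2}-\kappa. \tag{5}$$

It is bounded, negative and locally Lipschitz. Since the coefficients of (1) are bounded, solutions stay in $\Omega$ for all time. They satisfy $\|H(t)\|_F=e^{-\kappa t}\|X\|_F$, so $s(H(t))=s(X)+t$.

**The measure converges.** Consider a time $t_1$ at which $V<V_0+1$. Let $\hat\mu$ solve $\frac d{dt}\hat\mu=-\tilde M^\top\hat\mu$ with $\hat\mu(t_1)=\mu$. The derivative of $\hat\mu^\top H$ is a scalar multiple of $\hat\mu^\top H$, so this vector remains zero. Thus $\hat w_u=\hat\mu_u/\nu_u$ is feasible near $t_1$.

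By (4), $\frac d{dt}\log\hat w_u=-\log w_u$ at $t_1$. Since $V\le\varphi(\hat w)$ with equality at $t_1$, at that time we have

$$\dot V=-\sum_u(w_u-1)\log w_u\le-V.$$

The inequality follows from $w\log w\ge w-1$. For $X\in\mathcal X$, we conclude that $V\le V_0e^{-t}$, and so $|w-\mathbf 1|\le Ce^{-t/2}$. Here and below, constants are uniform over $\mathcal X$.

If we replace $w$ by $\mathbf 1$ and $\mathcal A(H)$ by $\mathcal A(0)$, the bracket in (4) becomes $c^*_u(s)$. Since $\|H(t)\|_F\le Ce^{-t}$, it follows that

$$\|\tilde M-M^*(s)\|\le Ce^{-t/2}.$$

**All directions stay comparable.** For a unit vector $\xi\in\mathbb R^d$, let $\dot x=\tilde Mx$ with $x(0)=X\xi$. Then $H(t)\xi=\rho(t)x(t)$, where $\rho(t)>0$ does not depend on $\xi$. From $\mu^\top x=0$ we get $|\nu^\top x|\le Ce^{-t/2}|\nu||x|$.

Put $y=\Pi U^*(s)^{-1}x$, so that

$$x=U^*(s)\Pi y+\phi\,\nu^\top x.$$

The last term has norm at most $Ce^{-t/2}|x|$. Hence $|x|\asymp|y|$ for all $t$ beyond a fixed time $t_0$. For such $t$,

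$$|\dot y|=|\Pi U^*(s)^{-1}(\tilde M-M^*)x|\le Ce^{-t/2}|y|.$$

The factor $e^{-t/2}$ is integrable, so $|y(t)|\asymp|y(t_0)|$. On $[0,t_0]$, the boundedness of $\tilde M$ gives $|x(t)|\asymp|X\xi|\asymp1$. Therefore $|x(t)|\asymp1$ uniformly in $t$, $\xi$ and $X$, which proves the theorem. ∎

### B.2 Proof of Corollary 10

By Theorems 6 and 7, the event in question almost surely coincides with the event that $X$ is balanced. If $d\ge n$, the rows are almost surely linearly independent, so the probability is zero.

If $d<n$, then $X$ almost surely has rank $d$. By Stiemke's theorem of the alternative, $X$ is unbalanced exactly when $X\xi$ is nonnegative and nonzero for some $\xi$. Equivalently, its rows lie in a closed half-space through the origin. Wendel's theorem [16] states that $n$ independent uniform directions in $\mathbb R^d$ lie in such a half-space with probability $2^{-(n-1)}\sum_{j<d}\binom{n-1}{j}$. Taking the complement gives the formula. The two limits follow from the law of large numbers for the binomial distribution. ∎
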